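\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\title{\LARGE\bf Memory thresholds for cooperation in repeated multiplayer social dilemmas with errors and discounted payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Direct reciprocity in groups is mostly studied with memory-one strategies, such as zero-determinant strategies, and with errors that are absent or vanishingly rare. This paper asks how much memory is needed when each of $n$ players errs independently with a fixed probability $\eps$. We consider symmetric equilibria in anonymous strategies, which may use the last $m$ actions of every player but not the co-players' names. Suppose that defection is strictly dominant and that players benefit from the cooperation of others. We prove that unconditional defection is the only such equilibrium once $n\eps^m$ exceeds a bound that is polynomial in $m$ and in a payoff ratio, and only logarithmic in the expected number of rounds. Conversely, consider large linear public goods games with a fixed enhancement factor and an expected number of rounds between $n\ln^2n$ and a fixed power of $n$. There, memory $O(\ln n)$ sustains any fixed fraction below one of the gains from cooperation in a subgame perfect equilibrium, without a clock or public randomization. In this setting and for $\eps<1/5$, the least memory that permits any cooperation lies asymptotically between $\ln n/\ln(1/\eps)$ and $\ln n/\ln(1/(5\eps))$. The ratio of these bounds tends to one as $\eps\to0$.
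\end{abstract}

\section{Introduction}
\IEEEPARstart{R}{epeated} interaction can make it worthwhile for selfish individuals to contribute to a common good. How far this mechanism, direct reciprocity, extends from pairs to large groups has been debated at least since \cite{BR}. The zero-determinant (ZD) strategies of Press and Dyson \cite{PD} made the question tractable. They were extended to groups in \cite{HWTN,Pan}, and Govaert and Cao \cite{GC} derived the discount factors above which they exist and form symmetric Nash equilibria. In the public goods game, their threshold for generous ZD equilibria corresponds to an expected number of rounds that is linear in the group size $n$. One round of memory thus appears to suffice for a group of any size, provided that its members are moderately patient.

This conclusion is reached without errors. Work on longer memories usually allows for errors but lets their probability vanish while $n$ is fixed. In that limit, memory enlarges the set of robust cooperative strategies \cite{SP,HMCN}, and memory linear in $n$ is necessary and sufficient for a cooperative equilibrium strategy that no co-player can outscore \cite{MB1,MB2}. For the unilateral enforcement of payoff relations, a simple reactive structure is already as powerful as arbitrary memory \cite{DM}. In a large group, however, somebody errs in nearly every round, and the results above do not say which strategies can then support cooperation.

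In economics, noise is known to destroy incentives in large groups when the discount factor is fixed and players observe aggregates \cite{Green,Sab,FLP}. Pai, Roth and Ullman \cite{PRU} quantified this through differential privacy, with a bound that deteriorates linearly in the expected number of rounds. The closest work to ours is that of Sugaya and Wolitzky \cite{SW}. They prove a folk theorem for large groups with individual noise, with no bound on memory. They also show that equilibria whose continuation payoffs lie on a line, such as strongly symmetric ones, require far greater patience, roughly exponential in $n$. That restriction already fails for memory-one strategies, because a player may condition on her own last action. Folk theorems with bounded recall \cite{HO} treat a fixed number of players.

In this paper we determine how memory must grow with the group size. As in \cite{HWTN,GC}, we study symmetric equilibria. We require strategies to treat co-players alike, and we fix the error probability $\eps$. Theorem~\ref{thm:no} shows that if defection is strictly dominant, payoffs are monotone, and $n\eps^m$ is large, then memory $m$ supports no cooperation at all, after any history. Patience enters the condition only through a logarithm. Theorem~\ref{thm:yes} constructs cooperative equilibria with memory $O(\ln n)$ in the public goods game, for an expected number of rounds between $n\ln^2n$ and a power of $n$. In that setting the two theorems locate the threshold at
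\[
m\approx\frac{\ln n}{\ln(1/\eps)},
\]
with a leading constant that becomes exact as $\eps\to0$. Informally, each further round of memory multiplies the size of a sustainable group by a factor between $1/(5\eps)$ and $1/\eps$.

The proofs use several earlier ideas. Arguing at the history with the highest continuation value is standard \cite{AMP,SW}. The privacy of a noisy count is the basis of shuffled randomized response \cite{Cheu}, and a deviation that continues from a fictitious history appears in \cite{PRU}. Our construction uses review blocks \cite{Radner,AMP}, lets players make up for their errors \cite{Boyd}, and draws public lotteries from the play itself \cite{Lehrer}. Two steps are specific to the present problem. The first is a comparison between players with different records that costs only a polynomial factor in $m$. The second is a system of small random fines under which errors are repaid individually, so that the group almost never has to punish.

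Section~\ref{sec:pre} introduces the model. Sections~\ref{sec:no} and~\ref{sec:yes} state the non-existence and existence results, and Section~\ref{sec:thr} derives the resulting thresholds. The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:final} concludes.

\section{Preliminaries}\label{sec:pre}
\subsection{Symmetric multiplayer games with errors}
In each round $t=0,1,\dots$, each of $n\ge2$ players intends to cooperate or to defect. With probability $\eps\in(0,\frac12)$, independently across players and rounds, the opposite action is carried out. The realized action of player $i$ is $\sigma_i^t\in\{0,1\}$, where $1$ stands for cooperation, and $K^t=\sum_i\sigma_i^t$. Realized actions are public and determine the payoffs. If $z$ co-players cooperate, a cooperator earns $a_z$ and a defector earns $b_z$.

\begin{assumption}\label{ass}
The payoffs $a_z$ and $b_z$ are nondecreasing in $z$, and $\Delta:=\min_z(b_z-a_z)>0$.
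\end{assumption}

Let $G$ be the difference between the largest and the smallest single-round payoff, and put $\kappa=G/\Delta\ge1$. Players maximize their expected average discounted payoff with a common discount factor $\delta\in(0,1)$. The expected number of rounds is $T=1/(1-\delta)$. We write $\pi_D$ and $\pi_C$ for the expected single-round payoff when everybody intends to defect and to cooperate, respectively.

\begin{example}[Public goods game]\label{ex}
For $c>0$ and $1<r<n$, let $a_z=rc(z+1)/n-c$ and $b_z=rcz/n$. Assumption~\ref{ass} holds, and $\kappa\le2(r+1)$ when $n\ge2r$. Here $\pi_D=(r-1)c\eps$ and $\pi_C=(r-1)c(1-\eps)$.
\end{example}

\subsection{Strategies}
A strategy assigns to each history of realized actions a probability of intending to cooperate. The strategy that always intends to defect is called AllD. Fix $m\ge1$. The \emph{record} of a player in round $t$ is the word formed by her last $\min\{t,m\}$ realized actions. The \emph{histogram} $N^t$ lists how many players have each record.

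\begin{definition}\label{def}
A strategy is an \emph{anonymous memory-$m$ strategy} if it depends only on the player's own record and on $N^t$. It is \emph{$m$-anonymous} if it depends only on her own record and on the whole sequence $(N^0,\dots,N^t)$.
\end{definition}

The first class consists exactly of the memory-$m$ strategies that are invariant under relabelling the co-players. For $m=1$ it is the usual class of strategies that depend on one's own last action and the number of cooperating co-players. It contains the ZD strategies with equal weights, proportional Tit-for-Tat and Win-Stay Lose-Shift. The second class is larger. It also allows calendar time, trigger strategies, and unlimited memory of the numbers $K^t$.

A strategy is a \emph{symmetric equilibrium} if the profile in which everybody uses it is a Nash equilibrium. Deviations are unrestricted. Because of the errors, every history has positive probability under every profile. A Nash equilibrium is therefore optimal after every history, that is, subgame perfect. Under Assumption~\ref{ass}, AllD is always a symmetric equilibrium.

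\begin{problem}[The memory problem]
Given $n$, $\eps$ and $\delta$, for which $m$ is there a symmetric equilibrium in anonymous memory-$m$ strategies other than AllD?
\end{problem}

\section{Non-existence of cooperative equilibria with short memory}\label{sec:no}
\begin{theorem}[Uniqueness of defection]\label{thm:no}
There is an absolute constant $C$ with the following property. Suppose that Assumption~\ref{ass} holds and that
\begin{equation}\label{eq:cond}
n\eps^m\ \ge\ C\kappa^2m^4\bigl(m+\ln(\kappa T)\bigr).
\end{equation}
Then AllD is the only $m$-anonymous symmetric equilibrium. In particular, it is the only symmetric equilibrium in anonymous memory-$m$ strategies.
\end{theorem}

Errors alone give every record to at least about $n\eps^m$ players. When this number is large, a player can adopt the behaviour of any co-player almost unnoticed, and $m$ rounds later the two are indistinguishable. The chance of being noticed is not small compared with $1/T$, so this observation alone is not enough. We apply it where the continuation value is largest. There the expected shortfall from the largest value is $O(mG)$ instead of $O(TG)$, and the deviation changes this shortfall only by a factor close to one.

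\section{Existence of cooperative equilibria with logarithmic memory}\label{sec:yes}
To state the converse, define
\begin{equation}\label{eq:par}
M=\Bigl\lfloor\frac1{2\eps}\Bigr\rfloor,\qquad \varphi=\frac1M,\qquad \mu=1-\eps-\eps\varphi>0,
\end{equation}
and, for $\theta\in(0,1)$,
\begin{align}
\psi(z)&=(1-\eps)z^{-1}+\eps(1-\varphi)+\eps\varphi z,\nonumber\\
I(\theta,\eps)&=\max_{z\ge1}\bigl\{-\theta\mu\ln z-\ln\psi(z)\bigr\}.\label{eq:I}
\end{align}
The expression in braces vanishes at $z=1$ and has derivative $(1-\theta)\mu$ there, so $I(\theta,\eps)>0$. Moreover,
\begin{equation}\label{eq:Ilow}
I(\theta,\eps)\ge(1-\theta)\ln(1/\eps)-\ln5 .
\end{equation}
This is trivial for $\eps\ge1/5$. For smaller $\eps$ we have $M\ge2$, hence $\varphi\le3\eps$ and $\psi(1/\eps)\le5\eps$, and we may take $z=1/\eps$.

\begin{theorem}[Cooperation with logarithmic memory]\label{thm:yes}
Consider the public goods game. Fix $r>1$, $c>0$, $\eps\in(0,\frac12)$, $\theta\in(0,1)$ and $A\ge2$. For all sufficiently large $n$, and every $\delta$ with $n\ln^2n\le T\le n^A$, there is a pure anonymous memory-$m$ strategy with
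\[
m=\Bigl\lceil\frac{\ln n}{I(\theta,\eps)}\Bigr\rceil+\lceil4A\rceil+6
\]
that is a symmetric equilibrium. After every history its prescribed action is the unique optimal one. As $n\to\infty$, its payoff tends to $\pi_D+\theta(\pi_C-\pi_D)$, uniformly in $\delta$.
\end{theorem}

The strategy divides time into blocks. Each player starts a block with a debt and intends to cooperate until it is repaid. Debt left at the end of the block raises the probability that the group stops cooperating. Such a stop harms all $n$ players, so the expected unpaid debt of each must be of order $1/n$. This requirement determines the length of a block.

Repayment alone does not give the right incentives. A player who has repaid still contributes by mistake, so she would gain by repaying late. To prevent this, each missed payment adds one unit of debt with probability $\varphi$. For small $\eps$ this fine is rare enough not to affect the leading term of the memory. The start of a block, the fines and the decision to stop are all read off the recent play.

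\section{Thresholds on memory and discount factors}\label{sec:thr}
\begin{corollary}[Memory threshold]\label{cor:mem}
Consider the public goods game with fixed $r>1$, $c>0$ and $\eps\in(0,\frac12)$. Let $T=T_n$ satisfy $n\ln^2n\le T_n\le n^A$ for a fixed $A\ge2$. Let $m^*(n)$ be the least $m$ for which some anonymous memory-$m$ strategy other than AllD is a symmetric equilibrium. Then $m^*(n)=\Theta(\ln n)$. If $\eps<1/5$, then
\[
\frac{1-o(1)}{\ln(1/\eps)}\ \le\ \frac{m^*(n)}{\ln n}\ \le\ \frac{1+o(1)}{\ln(1/(5\eps))}\qquad(n\to\infty).
\]
\end{corollary}

\begin{IEEEproof}
Fix $\beta<1/\ln(1/\eps)$. For $m\le\beta\ln n$, the left side of \eqref{eq:cond} is at least a positive power of $n$, and the right side is $O(\ln^5n)$. Theorem~\ref{thm:no} gives the lower bound, for every $\eps$. Theorem~\ref{thm:yes} gives $m^*(n)=O(\ln n)$. The explicit upper bound follows from \eqref{eq:Ilow} by letting $\theta\to0$.
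\end{IEEEproof}

By Theorem~\ref{thm:yes}, the same order of memory also suffices for any fixed fraction $\theta<1$ of the gains from cooperation. With a short memory, patience is a poor substitute, as a rearrangement of \eqref{eq:cond} shows.

\begin{corollary}[Discount factor threshold]
Under Assumption~\ref{ass}, an $m$-anonymous symmetric equilibrium other than AllD can exist only if
\[
1-\delta<\kappa\exp\Bigl(m-\frac{n\eps^m}{C\kappa^2m^4}\Bigr).
\]
\end{corollary}

\begin{remark}
Without errors, the threshold of \cite{GC} for generous ZD equilibria in the public goods game is
\[
1-\delta\le\frac{n(r-1)}{(n-1)^2+r-1},
\]
so about $n/(r-1)$ rounds suffice. With fixed $r$ and any fixed $\eps>0$, every symmetric equilibrium in anonymous memory-one strategies other than AllD needs $e^{\Omega(n\eps)}$ rounds. This holds for ZD strategies and for all others in that class.
\end{remark}

\section{Proofs of the main results}\label{sec:proofs}
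\subsection{Proof of Theorem~\ref{thm:no}}
Fix an $m$-anonymous symmetric equilibrium $\mathbf p$. We pad the records of the first $m$ rounds with leading zeros. This loses no information, because the \emph{public history} $h=(N^0,\dots,N^t)$ determines $t$. Below, records at $h$ are always records held by at least one player. We extend $\mathbf p$ arbitrarily to absent records.

The joint law of the future histograms and a given player's future actions depends only on $h$ and her record $x$. Let $V(h,x)$ be the expected discounted sum, not normalized by $1-\delta$, of her future single-round payoffs in excess of $\pi_D$. No deviation yields more than $V(h,x)$. By monotonicity of the payoffs, AllD earns at least $\pi_D$ in expectation in each round. Hence
\begin{equation}\label{eq:range}
0\le V(h,x)\le GT .
\end{equation}
Let $U(h,x,\alpha)$ be the expectation of her value $V$ in the next round, given that her realized action in the current round is $\alpha$. Realized defection pays at least $\Delta$ more in the current round. Therefore
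\begin{equation}\label{eq:test}
\begin{gathered}
U(h,x,1)-U(h,x,0)<\Delta\\
\Longrightarrow\ \text{she intends to defect with probability one.}
\end{gathered}
\end{equation}

Put
\[
\nu=\frac{n\eps^m}2,\quad \eta=\frac1{24\kappa(m+1)(m+2)},\quad \gamma=2^{m+1}e^{-\eta^2\nu/72}.
\]
If the absolute constant $C$ is large enough, \eqref{eq:cond} implies
\begin{equation}\label{eq:small}
\eta\nu\ge6,\qquad \gamma\le\frac1{24\kappa(m+1)^2(T+2m)^2}.
\end{equation}
In particular $\nu\ge4m$.

Let $\tilde\eps=(1-\frac1{2m})\eps$. For $0\le j\le m-1$, say that $h$ \emph{has level} $j$ if, for every word $y$ of length $k\le j$, at least $n\tilde\eps^{\,k}$ players have a record that ends in $y$. Every public history has level $0$. Those of level $m-1$ are called \emph{regular}. Since $(1-\frac1{2m})^m\ge\frac12$,
\begin{equation}\label{eq:nu}
\eps\, n\tilde\eps^{\,k}\ge\nu\qquad(0\le k\le m-1).
\end{equation}
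Let $P_h$ be the law of the next histogram when everybody follows $\mathbf p$ at $h$.

\begin{lemma}[One round]\label{lem:one}
Let $P'$ be the law of the next histogram at $h$, given the realized action of one player.
\begin{enumerate}
\item[(i)] If $h$ has level $j$, the next public history has level $\min\{j+1,m-1\}$ with $P'$-probability at least $1-\gamma$.
\item[(ii)] If $h$ is regular, then for every $f$ with values in $[0,1]$,
\[
\E_{P'}f\le(1+\eta)\E_{P_h}f+\gamma,\quad \E_{P_h}f\le(1+\eta)\E_{P'}f+\gamma .
\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(i) Take a word $y$ of length $k\le\min\{j,m-2\}$ and an action $\alpha$. Put $u=\eps n\tilde\eps^{\,k}\ge\nu$. Apart from the given player, each player whose record ends in $y$ independently realizes $\alpha$ with probability at least $\eps$. The expected number who do so is at least $u-1$. Because $u\ge4m$, the required number satisfies
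\[
n\tilde\eps^{\,k+1}=\bigl(1-\tfrac1{2m}\bigr)u\le\bigl(1-\tfrac1{4m}\bigr)(u-1).
\]
By Chernoff's bound it is missed with probability at most $e^{-(u-1)/(32m^2)}\le e^{-\eta^2\nu/72}$. There are fewer than $2^m$ words $y\alpha$ to consider.

(ii) An error can be generated as follows: with probability $2\eps$, the intended action is replaced by a fair coin. Consider the co-players whose last $m-1$ actions agree with those of the given player, and let $R$ of them toss a coin. By \eqref{eq:nu}, $\E R\ge2\nu-1\ge\frac32\nu$. Chernoff's bound gives $\Pr(R<\nu)\le e^{-\nu/12}$.

Condition on the set of these $R$ players, with $R\ge\nu$, and on the actions of all remaining co-players. The next histogram is then a fixed function of $X+\alpha$, where $X\sim\mathrm{Bin}(R,\frac12)$ and $\alpha$ is the given player's action. For $k\le(R+1)(\frac12+\frac\eta6)$,
\[
\frac{\Pr(X+1=k)}{\Pr(X=k)}=\frac k{R+1-k}\le\frac{3+\eta}{3-\eta}\le1+\eta .
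\]
Since $\eta R\ge6$, the event that $X+1$ exceeds this range implies $X-R/2>\eta R/12$. By Hoeffding's inequality it has probability at most $e^{-\eta^2\nu/72}$. The reflection $k\mapsto R+1-k$ exchanges the laws of $X$ and $X+1$, so the same estimates hold with their roles reversed.

Let $P'_0$ and $P'_1$ be the laws corresponding to $\alpha=0$ and $\alpha=1$. We have shown that $\E_{P'_\alpha}f\le(1+\eta)\E_{P'_{1-\alpha}}f+\gamma$ for both values of $\alpha$. Claim (ii) follows because $P_h$ is a mixture of $P'_0$ and $P'_1$.
\end{IEEEproof}

Regular histories exist by part (i). Let $v$ be the supremum of $V(h,x)$ over regular $h$ and records $x$ at $h$. Define
\[
S(h,x,\alpha)=v+mG-U(h,x,\alpha),
\]
and put $H=G(T+2m)$ and $\xi=3(m+1)^2\gamma H$. By \eqref{eq:small}, $\xi\le\Delta/8$.

\begin{lemma}[Imitation]\label{lem:imit}
If $h$ is regular, then for all records $x,y$ at $h$ and all actions $\alpha,\beta$,
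\[
S(h,y,\beta)\le(1+\eta)^{2m+2}\bigl(S(h,x,\alpha)+\xi\bigr).
\]
\end{lemma}

\begin{IEEEproof}
Number the current round $0$. We compare two experiments, in both of which all co-players follow $\mathbf p$.

In experiment I, a player with record $x$ realizes $\alpha$ in round $0$ and then follows $\mathbf p$. In experiment II, a player with record $y$ realizes $\beta$ in round $0$. In rounds $1,\dots,m$ she applies $\mathbf p$ to a fictitious record, namely the one she would have if she had started from $x$, realized $\alpha$, and then realized her actual actions. After round $m$ the fictitious record equals her true record, and she follows $\mathbf p$.

Let $\omega$ consist of the $m+1$ histograms produced by rounds $0,\dots,m$, together with the player's actions in rounds $1,\dots,m$. In both experiments these actions are generated from the earlier part of $\omega$ by the same rule. Let $F(\omega)$ be her discounted excess payoff in rounds $1,\dots,m$, with weight one on round $1$, plus $\delta^m$ times her value $V$ after round $m$. This is the same function of $\omega$ in both experiments. By optimality of $\mathbf p$,
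\[
\E_{\rm I}F=U(h,x,\alpha),\qquad \E_{\rm II}F\le U(h,y,\beta).
\]
We have $-mG\le F\le mG+GT$, and $F\le mG+v$ if the final public history is regular. Set $f=(v+mG-F)^+$, and set $f=0$ on sequences that are impossible in both experiments. Then $0\le f\le H$. By Lemma~\ref{lem:one}(i), in either experiment the public history in round $s$ is irregular with probability at most $s\gamma$. Hence
\begin{equation}\label{eq:ends}
\begin{aligned}
S(h,y,\beta)&\le\E_{\rm II}f,\\
\E_{\rm I}f&\le S(h,x,\alpha)+(m+1)\gamma H .
\end{aligned}
\end{equation}

Now introduce a reference process for $\omega$. At each public history $h'$ it draws the next histogram from $P_{h'}$. It draws the player's actions by the common rule, but they have no effect on the histograms. Let $f_s$ be the conditional expectation of $f$ in this process, given the part of $\omega$ produced before round $s$. Thus $f_0$ is a constant and $f_{m+1}=f$.

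Consider round $s\le m$ of either experiment, and condition on the past and on the player's action in that round. If the public history is regular, Lemma~\ref{lem:one}(ii) compares the law of the next histogram with its law in the reference process. Apply it to $f_{s+1}/H$ and add the probability of an irregular history. This gives, in either experiment,
\begin{align*}
\E f_{s+1}&\le(1+\eta)\E f_s+(m+1)\gamma H,\\
\E f_s&\le(1+\eta)\E f_{s+1}+(m+1)\gamma H .
\end{align*}
Iterating the first inequality in experiment II and the second in experiment I yields
\[
\E_{\rm II}f\le(1+\eta)^{2m+2}\bigl(\E_{\rm I}f+2(m+1)^2\gamma H\bigr).
\]
Together with \eqref{eq:ends}, this proves the lemma.
\end{IEEEproof}

We can now prove the theorem. Note that
\[
(1+\eta)^{2m+2}\le1+4(m+1)\eta\le2 .
\]
Take $\zeta\in(0,G]$, and choose a regular $h$ and a record $x$ with $V(h,x)\ge v-\zeta$. Since $V(h,x)\le G+\max_\alpha U(h,x,\alpha)$, some $\alpha$ has $S(h,x,\alpha)\le(m+2)G$. By Lemma~\ref{lem:imit}, $S(h,y,1)\le3(m+2)G$ for every record $y$ at $h$. A second application of the lemma gives
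\begin{align*}
U(h,y,1)-U(h,y,0)&=S(h,y,0)-S(h,y,1)\\
&\le12(m+1)(m+2)\eta G+2\xi\\
&\le\tfrac34\Delta .
\end{align*}
By \eqref{eq:test}, every player intends to defect at $h$. The expected excess payoff in the current round is therefore zero. Lemma~\ref{lem:one}(i) and \eqref{eq:range} give $v-\zeta\le\delta v+\gamma GT$. Letting $\zeta\to0$, we obtain
\[
v\le\gamma GT^2 .
\]

It remains to treat all public histories. Let $v_j$ be the supremum of $V$ over those of level $j$, so that $v_{m-1}=v$. At a history of level $j$, Lemma~\ref{lem:one}(i) and \eqref{eq:range} imply
\begin{equation}\label{eq:down}
0\le U(h,y,\beta)\le v_{\min\{j+1,m-1\}}+\gamma GT .
\end{equation}
If the right side is below $\Delta$, everybody intends to defect by \eqref{eq:test}, and then $v_j$ is at most that right side. By \eqref{eq:small}, $\gamma GT(T+m)<\Delta$. Downward induction on $j$ now shows that $v_j\le\gamma GT(T+m-1-j)$ and that everybody intends to defect at every history of level $j$. Since every history has level $0$, $\mathbf p$ is AllD. \hfill$\blacksquare$

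\subsection{Proof of Theorem~\ref{thm:yes}}
We may take $c=1$. Write $\rho=r/n$. The single-round payoff of player $i$ in excess of $\pi_D$ is
\begin{equation}\label{eq:stage}
\rho\sum_{j\ne i}(\sigma_j-\eps)-(1-\rho)(\sigma_i-\eps).
\end{equation}
All estimates are for $n\to\infty$. They are uniform in $\delta$ and in the history, with constants depending on $r,\eps,\theta,A$. A quantity is \emph{negligible} if it is $O(n^{-k})$ for every $k$. Since $T\le n^A$, events of negligible probability have a negligible effect on discounted sums of payoffs.

With $M,\varphi,\mu$ from \eqref{eq:par} and $I=I(\theta,\eps)$, put
\begin{gather*}
L=\lceil(\ln n)/I\rceil,\quad J=\lceil4A\rceil+5,\quad \ell=L+J,\\
Q=\lceil\theta\mu L\rceil,\quad B=\lfloor n^{1/4}\rfloor,\quad \lambda=(1-2\eps)/\mu .
\end{gather*}
Then $m=\ell+1$, and $B^J\ge nT$ for large $n$.

\emph{Step 1: the plan for one block.}
A block consists of $L$ payment rounds followed by $J$ lottery rounds, numbered as stages $0,\dots,\ell-1$. Each player starts with debt $Q$.

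In a payment round, the plan for a player with positive debt is to cooperate. If she realizes cooperation, her debt falls by one. If she realizes defection, it rises by one when the number of cooperators in that round is divisible by $M$, and otherwise stays the same. For a player with debt zero the plan is to defect, and her debt stays zero. In lottery rounds the plan is to defect, and debts do not change.

Debts never exceed $2L$. The fraction of players whose plan is to cooperate is nonincreasing within a block.

In the \emph{ideal model}, the residues of the number of cooperators, modulo $M$ in payment rounds and modulo $B$ in lottery rounds, are replaced by independent uniform draws. Consider a player who follows the plan in this model. Let $\sigma^s$ be her action at stage $s$ and $d_s$ her debt before that stage. In a payment round with $d_s>0$, the conditional mean of $\sigma^s-\eps$ is $1-2\eps$ and that of $d_{s+1}-d_s$ is $-\mu$. In all other cases both are zero. Thus
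\begin{equation}\label{eq:mart}
\sum_{u<s}(\sigma^u-\eps)+\lambda d_s\quad\text{is a martingale.}
\end{equation}

Let $z>1$ attain the maximum in \eqref{eq:I}. In each payment round, the expectation of $z^{d_s}\mathbf 1\{d_s>0\}$ is multiplied by at most $\psi(z)$. Since $d\le z^d/\ln z$, the expected final debt satisfies
\begin{equation}\label{eq:dbar}
\bar d:=\E d_\ell\le\frac{z^Q\psi(z)^L}{\ln z}\le\frac{z}{\ln z}\,e^{-IL}=O(1/n).
\end{equation}
By \eqref{eq:stage} and \eqref{eq:mart}, a player's expected discounted excess payoff during one ideal block is
\begin{align*}
Y&=(r-1)\lambda(Q-\bar d)+O(\ell^2/T)\\
&=(r-1)(1-2\eps)\theta L+O(1).
\end{align*}
Define
\begin{equation}\label{eq:W0}
W_0=\frac{Y-\delta^\ell\lambda n\bar d}{1-\delta^\ell}=(1+o(1))(r-1)(1-2\eps)\theta T,
\end{equation}
and let $q$ be an integer multiple of $B^{-J}$ nearest to $\lambda/W_0$. Then $q=O(1/T)$ and $qW_0=\lambda+O(1/n)$. Because $T\ge n\ln^2n$, we also have $2nLq\le1$ for large $n$.

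The residues modulo $B$ of the numbers of cooperators in the $J$ lottery rounds are the digits of an integer $Z\in\{0,\dots,B^J-1\}$. Let $D$ be the sum of the final debts of all players. The lottery \emph{fails} if $Z<qB^JD$. For uniform $Z$, this has probability $qD$.

\emph{Step 2: the strategy.}
Normalize the counts by
\[
k^t=\frac{K^t-\eps n}{(1-2\eps)n},\qquad k^{-1}=0 .
\]
If a fraction $g$ of the players intends to cooperate, then $\E k^t=g$. Round $s$ is an \emph{opening} if $k^{s-1}\le\frac14$ and $k^s\ge\frac34$. A round $t$ of a block is \emph{orderly} if $k^t$ is within $\frac18$ of the fraction of players whose plan is to cooperate.

In round $t$, find the latest opening $s$ among the rounds $t-\ell,\dots,t-1$, if there is one. Compute the debts and plans for a block that starts in round $s$. The history is:
\begin{itemize}
\item \emph{running} at stage $t-s$, if $t-s<\ell$ and rounds $s,\dots,t-1$ were all orderly;
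\item \emph{ready}, if $t=0$, or if $t-s=\ell$, rounds $s,\dots,t-1$ were all orderly, and the lottery did not fail;
\item \emph{stopped} in all other cases.
\end{itemize}
At a running history the strategy follows the plan. At a ready history it cooperates, as at stage $0$ of a new block. At a stopped history it defects. All of this can be computed from the player's own record and the histogram of records of length $\ell+1$. The strategy is therefore a pure anonymous memory-$m$ strategy.

\emph{Step 3: comparison with the ideal model.}
Fix any history and any realized action of one player, and let the co-players follow the strategy. By Hoeffding's inequality, except with negligible probability, $k^t$ is within $\frac18$ of the fraction of players who are prescribed to cooperate. On this event the status of the history changes as follows.

(a) A stopped history remains stopped. Indeed $k^t\le\frac18$, so there is no new opening. If the latest opening is still in range, it is still followed by a round that was not orderly.

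(b) A ready history becomes running at stage $1$. Indeed $k^t\ge\frac78$, and $k^{t-1}\le\frac18$ because the previous round was an orderly lottery round or $t=0$.

(c) At a running history there is no new opening. Suppose $k^{t-1}\le\frac14$. As round $t-1$ was orderly, its planned fraction was at most $\frac38$. This fraction does not increase, so $k^t\le\frac12$. The block therefore advances by one stage. After its last stage the history is stopped if the lottery failed, and ready otherwise.

Up to negligible errors we may thus assume that a block, once begun, is played to its end according to the plan. By (a), the excess value of a stopped history is negligible.

Next, condition on the past and on the current actions of any two players. The other $n-2$ actions are independent, with success probabilities in $[\eps,1-\eps]$. For $2\le b\le n^{1/4}$ and $1\le u<b$, the inequality $1-\cos(2\pi u/b)\ge8/b^2$ gives
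\[
\bigl|\E\, e^{2\pi\mathrm i uK^t/b}\bigr|\le\exp\Bigl(-\frac{8\eps(1-\eps)(n-2)}{b^2}\Bigr),
\]
which is negligible. By Fourier inversion, the conditional law of $K^t$ modulo $b$ is uniform up to a negligible error in total variation. Applying this round by round has two consequences.

First, for any two players, the joint law of their actions and the residues in the rest of the block agrees with the ideal model up to a negligible error. Second, given the history at the end of the payment rounds, the lottery fails with probability $qD$ up to a negligible error. Both statements remain true if we prescribe one player's action in the current round.

\emph{Step 4: the value of a ready history.}
Let $W_+$ and $W_-$ be the supremum and infimum, over ready histories, of a player's expected discounted sum of excess payoffs. By Step 3, up to negligible terms,
\begin{align*}
W_+&\le Y+\delta^\ell(1-qn\bar d)W_+,\\
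W_-&\ge Y+\delta^\ell(1-qn\bar d)W_- .
\end{align*}
Hence both differ negligibly from
\[
W=\frac{Y}{1-\delta^\ell+\delta^\ell qn\bar d}.
\]
The denominator is at least $1/T$, and
\[
(1-\delta^\ell+\delta^\ell qn\bar d)(W-W_0)=\delta^\ell n\bar d\,(\lambda-qW_0).
\]
By \eqref{eq:dbar}, $W-W_0=O(T/n)$, and so
\begin{equation}\label{eq:price}
qW=\lambda+O(1/n).
\end{equation}
The initial history is ready. By \eqref{eq:W0}, the average discounted payoff is $\pi_D+\theta(\pi_C-\pi_D)+o(1)$, as claimed.

\emph{Step 5: incentives.}
Fix a history and a player $i$, and suppose she follows the strategy from the next round on. We show that she strictly prefers the prescribed action to be realized in the current round. Since $\eps<\frac12$, she then strictly prefers to intend it.

At a stopped history, her action has a negligible effect on the future, by (a). In a lottery round the same is true, because the debts are fixed and the remaining digits of $Z$ are almost uniform whichever action she realizes. In both cases cooperation costs $1-\rho$, so defection is strictly better.

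Now let the history be ready or running at a payment stage $s$, and condition on her realized action $\alpha$. Let $d^j_\ell$ be the final debt of player $j$, and index actions by their stage. By \eqref{eq:stage} and Steps 3 and 4, her value is, up to a negligible term,
\begin{align*}
&\delta^{\ell-s}W+\sum_{j\ne i}\E\Bigl[\rho\sum_{u=s}^{\ell-1}\delta^{u-s}(\sigma_j^u-\eps)-\delta^{\ell-s}qWd^j_\ell\Bigr]\\
&\qquad-\E\Bigl[(1-\rho)\sum_{u=s}^{\ell-1}\delta^{u-s}(\sigma_i^u-\eps)+\delta^{\ell-s}qWd^i_\ell\Bigr].
\end{align*}
Each expectation involves a single player's path, so it can be evaluated in the ideal model. There the terms with $j\ne i$ do not depend on $\alpha$. By \eqref{eq:price}, the last expectation, which is her cost, equals
\[
\E\Bigl[\sum_{u=s}^{\ell-1}(\sigma_i^u-\eps)+\lambda d^i_\ell\Bigr]+O\Bigl(\frac Ln+\frac{L^2}T\Bigr).
\]
By \eqref{eq:mart}, this is $\alpha-\eps+\lambda\,\E[d^i_{s+1}\mid\alpha]+o(1)$.

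If her debt is zero, cooperation raises this cost by $1+o(1)$, so defection is strictly better. If her debt $d$ is positive, the expected next debt is $d-1$ after cooperation and $d+\varphi$ after defection. Defection then raises the cost by $\lambda(1+\varphi)-1+o(1)$. Since $\varphi\ge2\eps$,
\[
\lambda(1+\varphi)-1=\frac{\varphi(1-\eps)-\eps}{\mu}\ge\eps(1-2\eps)>0 .
\]
So cooperation is strictly better for large $n$.

Every one-round deviation is thus strictly unprofitable. By the one-shot deviation principle \cite{MS}, the strategy is optimal after every history against all deviations. \hfill$\blacksquare$

\section{Final remarks}\label{sec:final}
For symmetric equilibria in anonymous strategies, a fixed error rate ties the size of a cooperating group to the length of its memory. In the public goods game, with the expected number of rounds in the polynomial range of Theorem~\ref{thm:yes}, the required memory is logarithmic in the group size. Its leading constant is determined in the limit of small errors.

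Several questions remain. The constant $C$ from our proof is large, so Theorem~\ref{thm:no} describes scaling and does not give useful numbers for small groups. For fixed $\eps$ we do not know the exact limit of $m^*(n)/\ln n$, or whether the dependence on $\theta$ in Theorem~\ref{thm:yes} is optimal. Theorem~\ref{thm:no} does not cover asymmetric equilibria or strategies that use names, such as ZD strategies with unequal weights. Nor does it cover games like the snowdrift game, in which defection is not dominant. Finally, it would be interesting to know whether evolution or learning finds equilibria of the kind constructed here.

\begin{thebibliography}{99}
\bibitem{AMP} D. Abreu, P. Milgrom, and D. Pearce. Information and timing in repeated partnerships. \emph{Econometrica}, 59:1713--1733, 1991.
\bibitem{Boyd} R. Boyd. Mistakes allow evolutionary stability in the repeated prisoner's dilemma game. \emph{J. Theor. Biol.}, 136:47--56, 1989.
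\bibitem{BR} R. Boyd and P. J. Richerson. The evolution of reciprocity in sizable groups. \emph{J. Theor. Biol.}, 132:337--356, 1988.
\bibitem{Cheu} A. Cheu, A. Smith, J. Ullman, D. Zeber, and M. Zhilyaev. Distributed differential privacy via shuffling. In \emph{EUROCRYPT}, 2019.
\bibitem{DM} N. Dimou and A. McAvoy. Expectation-enforcing strategies for repeated games. arXiv:2511.19828, 2025.
\bibitem{FLP} D. Fudenberg, D. Levine, and W. Pesendorfer. When are nonanonymous players negligible? \emph{J. Econ. Theory}, 79:46--71, 1998.
\bibitem{GC} A. Govaert and M. Cao. Zero-determinant strategies in repeated multiplayer social dilemmas with discounted payoffs. arXiv:1910.07858, 2019.
\bibitem{Green} E. J. Green. Noncooperative price taking in large dynamic markets. \emph{J. Econ. Theory}, 22:155--182, 1980.
\bibitem{HMCN} C. Hilbe, L. A. Martinez-Vaquero, K. Chatterjee, and M. A. Nowak. Memory-$n$ strategies of direct reciprocity. \emph{Proc. Natl. Acad. Sci. USA}, 114:4715--4720, 2017.
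\bibitem{HWTN} C. Hilbe, B. Wu, A. Traulsen, and M. A. Nowak. Cooperation and control in multiplayer social dilemmas. \emph{Proc. Natl. Acad. Sci. USA}, 111:16425--16430, 2014.
\bibitem{HO} J. H\"orner and W. Olszewski. How robust is the folk theorem? \emph{Q. J. Econ.}, 124:1773--1814, 2009.
\bibitem{Lehrer} E. Lehrer. Internal correlation in repeated games. \emph{Int. J. Game Theory}, 19:431--456, 1991.
\bibitem{MS} G. J. Mailath and L. Samuelson. \emph{Repeated Games and Reputations}. Oxford University Press, 2006.
\bibitem{MB1} Y. Murase and S. K. Baek. Seven rules to avoid the tragedy of the commons. arXiv:1804.06984, 2018.
\bibitem{MB2} Y. Murase and S. K. Baek. Friendly-rivalry solution to the iterated $n$-person public-goods game. arXiv:2008.00243, 2020.
\bibitem{PRU} M. M. Pai, A. Roth, and J. Ullman. An anti-folk theorem for large repeated games with imperfect monitoring. arXiv:1402.2801, 2014.
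\bibitem{Pan} L. Pan, D. Hao, Z. Rong, and T. Zhou. Zero-determinant strategies in iterated public goods game. \emph{Sci. Rep.}, 5:13096, 2015.
\bibitem{PD} W. H. Press and F. J. Dyson. Iterated prisoner's dilemma contains strategies that dominate any evolutionary opponent. \emph{Proc. Natl. Acad. Sci. USA}, 109:10409--10413, 2012.
\bibitem{Radner} R. Radner. Repeated principal-agent games with discounting. \emph{Econometrica}, 53:1173--1198, 1985.
\bibitem{Sab} H. Sabourian. Anonymous repeated games with a large number of players and random outcomes. \emph{J. Econ. Theory}, 51:92--110, 1990.
\bibitem{SP} A. J. Stewart and J. B. Plotkin. Small groups and long memories promote cooperation. \emph{Sci. Rep.}, 6:26889, 2016.
\bibitem{SW} T. Sugaya and A. Wolitzky. Repeated games with many players. Manuscript, April 2026.
\end{thebibliography}

\end{document}
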